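# MOLLIFIER SUBGRADIENTS OF THE POLYNOMIAL AND SPECTRAL ABSCISSA, AND GENERIC CONVERGENCE TO LOCAL MINIMIZERS IN THE NONDEROGATORY CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mollifier subgradients of the abscissa of a smooth family of monic polynomials or matrices. This function is in general neither Lipschitz nor directionally Lipschitz. We first prove that its mollifier subgradients are exactly its Clarke subgradients at every point satisfying the usual chain rule qualification. Multiplicities are arbitrary, but for matrices the qualification requires the active eigenvalues to be nonderogatory. We then analyze a randomly perturbed derivative-free algorithm that uses one Monte-Carlo gradient sample per iteration. For almost every affine family of polynomials, assuming a bounded level set, the iterates converge almost surely to a strict local minimizer. The error in value after $k$ iterations is $O(k^{-1/(50m)})$, where $m$ is the largest multiplicity of an active root at the limit. For almost every affine family of matrices, under the same assumption, the iterates converge, and the same conclusions hold unless the limit has a derogatory active eigenvalue. An example shows that this exception cannot be removed.

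MSC(2020): Primary: 90C26; Secondary: 49J52, 90C56, 15A18.

Keywords: Spectral abscissa, non-Lipschitz function, mollifier subgradient, Steklov function, Monte-Carlo method, saddle point.

## 1. Introduction

Two groups of methods for nonsmooth minimization work with information sampled near the current point. The first takes the shortest vector in a convex hull of nearby gradients or of their estimates. It includes gradient sampling [9], its derivative-free version [20], and the mollifier algorithm of Mahdavi-Amiri and Yousefpour [21], which is our starting point. The second follows the gradient of an averaged function while the averaging radius tends to zero [16, 18, 19].

A principal test problem for the first group is to minimize the *spectral abscissa*, the largest real part of an eigenvalue of a parameterized matrix. Minimizers often have multiple eigenvalues, where the objective is not Lipschitz. Thus the convergence theorems of [9, 21] do not cover this problem, although both papers use it in their experiments. Burke and Lin [10] extended the analysis of gradient sampling to directionally Lipschitz functions, but that class excludes Jordan blocks of order three or more [5, Section 3.3]. The second group does apply to non-Lipschitz functions, but it only yields points with a zero mollifier subgradient. Such points need not be Clarke stationary, even for regular semialgebraic functions (Section 5.3).

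A convergence theory for the abscissa therefore has to answer two questions:

- Which vectors are limits of gradients of the averaged functions at a multiple eigenvalue?
- Do the iterates converge, and is the limit a local minimizer?

We consider the abscissa of a smooth family of real or complex monic polynomials, plus an arbitrary smooth function. Matrices enter through their characteristic polynomials. Our main results are the following.

- Under the usual chain rule qualification, the set of mollifier subgradients equals the Clarke generalized gradient (Theorem 3.2). This holds for all multiplicities and for every compactly supported density of bounded variation. For matrices, the qualification requires each active eigenvalue to be nonderogatory, that is, to have a single Jordan block. No convex hull is taken: the convex hull used in [21] can be the whole space here.
- Suppose that a level set above the starting value is bounded. For almost every affine family of polynomials, a perturbed one-sample Monte-Carlo algorithm converges almost surely to a strict local minimizer (Theorem 4.4). The rate is polynomial, and its exponent depends only on the largest active multiplicity, not on the number of variables. The same holds for every smooth family after almost every constant perturbation of the polynomial and linear perturbation of the objective. For almost every affine family of matrices the iterates converge, and these conclusions hold if the active eigenvalues at the limit are nonderogatory.

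To our knowledge, neither result was known for Jordan blocks of arbitrary order. Almost sure convergence of stochastic subgradient methods to local minimizers has been proved for generic classes of Lipschitz functions [3, 13]. Direct search can reach local minimizers of very general functions, but it does so by sampling a neighborhood densely [2].

We use several known ideas. The formula for the subdifferential of the abscissa, and its regularity, are due to Burke and Overton [11, 12]. Our nondegeneracy conditions are of the kind studied in [6, 15]. Lemma 2.3 is a version of the Friedrichs commutator lemma (see [14]), and the monotonicity of zeros under the heat flow is classical (see [4]). The algorithm and its first order analysis follow Gupal and Norkin [18, 19]. The escape from saddle points is in the spirit of [17, 22].

Section 2 shows that averaging almost commutes with smooth flows. Section 3 applies this to the abscissa. Section 4 gives the algorithm and its convergence. Section 5 treats the test problem of [9, 21] and gives three examples that delimit the results. We conclude in Section 6.

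**1.1. Notations.** Smooth means $C^\infty$. Complex spaces carry the real inner product $\operatorname{Re}\sum\bar y_iw_i$. The letters $c,C$ denote positive constants that may change from line to line.

For a continuous function $f$, the set $\hat\partial f(x)$ of regular subgradients consists of all $v$ with $f(y)\ge f(x)+\langle v,y-x\rangle-o(\|y-x\|)$. The Clarke generalized gradient $\partial f(x)$ consists of all $v$ such that $\langle v,d\rangle\le r$ for every $(d,r)$ in the Clarke tangent cone to the epigraph at $(x,f(x))$. We always have $\hat\partial f(x)\subseteq\partial f(x)$ [23].

## 2. Smooth Approximation

In this section $f:\mathbb R^n\to\mathbb R$ is only assumed to be continuous.

**2.1. Mollifier subgradients.**

**Definition 2.1.** *A mollifier is a compactly supported probability density $\psi$ of bounded variation. Put $\psi_\nu(z)=\nu^{-n}\psi(z/\nu)$ and $f_\nu=f*\psi_\nu$, a function of class $C^1$. Following* [16], *$\partial_\psi f(\bar x)$ is the set of all limits of $\nabla f_{\nu_k}(x_k)$ with $x_k\to\bar x$ and $\nu_k\downarrow0$.*

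The uniform density on $[-\frac12,\frac12]^n$ gives the Steklov functions. Fix $R$ such that $\psi$ is supported in the open ball of radius $R/2$. Let $\omega(x,\nu)=\omega_f(x,\nu)$ be the oscillation of $f$ on the ball with center $x$ and radius $R\nu$. Then $|f_\nu(x)-f(x)|\le\omega(x,\nu)$.

**Proposition 2.2.** $\hat\partial f(\bar x)\subseteq\partial_\psi f(\bar x)$.

*Proof.* Let $v\in\hat\partial f(\bar x)$. There is a $C^1$ function $h$ with $\nabla h(\bar x)=v$ such that $f-h$ has a strict local minimum at $\bar x$ [23, Proposition 8.5]. By locally uniform convergence, $f_\nu-h$ has local minimizers $x_\nu\to\bar x$. Hence $\nabla f_\nu(x_\nu)=\nabla h(x_\nu)\to v$. □

**2.2. Averaging along a flow.** Let $V$ be a smooth vector field near $\bar x$ with flow $\Phi_t$, and write $Vh=\langle\nabla h,V\rangle$. We say that a continuous function $r$ *bounds $f$ along $V$* if

$$f(\Phi_ty)-f(y)\le\int_0^t r(\Phi_\tau y)\,d\tau$$

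for all $y$ near $\bar x$ and all small $t\ge0$.

**Lemma 2.3.** *The following hold for $x$ near $\bar x$ and small $\nu$, with $C$ independent of $x$ and $\nu$.*

(a) *If $r$ bounds $f$ along $V$, then $Vf_\nu(x)\le r_\nu(x)+C\omega(x,\nu)$.*

(b) *If $\psi\in C^2$ and a continuous function $h$ is constant on the trajectories of $V$, then $|VVh_\nu(x)|\le C\omega_h(x,\nu)$.*

*Proof.* After a cutoff away from $\bar x$, we may assume that $V$ has compact support. First let $\psi\in C^2$, and put

$$K_t(y)=\psi_\nu(\Phi_tx-\Phi_ty)\det D\Phi_t(y).$$

A change of variables gives $\int K_t=1$ and $f_\nu(\Phi_tx)=\int f(\Phi_ty)K_t(y)\,dy$. For small $t$, the kernel $K_t$ is supported in the ball $\|y-x\|\le R\nu$.

At $t=0$, the first two derivatives of $\Phi_tx-\Phi_ty$ are $V(x)-V(y)$ and $(DV\,V)(x)-(DV\,V)(y)$. Both are $O(\nu)$ on that ball. These factors cancel the powers of $\nu^{-1}$ produced by differentiating $\psi_\nu$. Thus, at $t=0$,

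$$\|\partial_tK_t\|_{L^1}\le C(1+\|\nabla\psi\|_{L^1}),\qquad \|\partial_t^2K_t\|_{L^1}\le C(1+\|\nabla\psi\|_{L^1}+\|\nabla^2\psi\|_{L^1}).$$

For (a), divide the identity

$$f_\nu(\Phi_tx)-f_\nu(x)=\int\big(f(\Phi_ty)-f(y)\big)K_t\,dy+\int\big(f(y)-f(x)\big)(K_t-K_0)\,dy$$

by $t$ and let $t\downarrow0$. For (b), differentiate $h_\nu(\Phi_tx)=h(x)+\int(h(y)-h(x))K_t\,dy$ twice.

For a general mollifier, apply (a) to smooth mollifications of $\psi$ and pass to the limit. The $L^1$ norms of their gradients are at most the total variation of $\psi$. □

**Corollary 2.4.** *If $r$ bounds $f$ along $V$, then $\langle v,V(\bar x)\rangle\le r(\bar x)$ for every $v\in\partial_\psi f(\bar x)\cup\partial f(\bar x)$.*

*Proof.* For $\partial_\psi f$, pass to the limit in Lemma 2.3(a). For $\partial f$, note that the forward flow of $(V,r)$ locally preserves the epigraph. Hence $(V(\bar x),r(\bar x))$ is a Clarke tangent vector. □

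**Definition 2.5.** *The function $f$ splits at $\bar x$ if $f=s+H\circ w$ near $\bar x$, where $s$ is smooth, $H$ is continuous, and $w$ is a smooth submersion into a Euclidean space with $w(\bar x)=0$. We write $M=w^{-1}(0)$.*

**Proposition 2.6.** *Suppose that $f$ splits at $\bar x$, and that $x_k\to\bar x$, $\nu_k\downarrow0$ and $\nabla f_{\nu_k}(x_k)\to0$. Then $\bar x$ is a critical point of $s|_M$. If also $\psi\in C^2$ and $\liminf\lambda_{\min}(\nabla^2f_{\nu_k}(x_k))\ge0$, then the Hessian of $s|_M$ at $\bar x$ is positive semidefinite.*

*Proof.* Complete $w$ to local coordinates $(u,w)$. Let $V$ be any field that is constant in these coordinates and has zero $w$-component. Then $\pm Vs$ bounds $f$ along $\pm V$, so $Vs(\bar x)=0$ by Corollary 2.4.

If $\psi\in C^2$, Lemma 2.3(b) with $h=H\circ w$ gives $VVf_{\nu_k}(x_k)\to VVs(\bar x)$. Since

$$VVf_\nu=\langle\nabla^2f_\nu V,V\rangle+\langle\nabla f_\nu,DV\,V\rangle,$$

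this limit is nonnegative. □

## 3. Approximation of the Clarke Generalized Gradient of the Abscissa

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal P$ be the affine space of monic polynomials of degree $N$ over $\mathbb K$. The abscissa $\alpha(p)$ is the largest real part of a root of $p$, and the roots attaining it are *active*. We study

$$f(x)=\alpha(P(x))+g(x),\tag{3.1}$$

where $P:\mathbb R^n\to\mathcal P$ and $g:\mathbb R^n\to\mathbb R$ are smooth. The spectral abscissa $\alpha(A(x))$ corresponds to $P(x)=\det(zI-A(x))$. By the classical perturbation bound for roots, the abscissa of polynomials of degree $N$ is Hölder with exponent $1/N$ on bounded sets.

Fix $\bar p\in\mathcal P$, with distinct active roots $\lambda_1,\dots,\lambda_J$ of multiplicities $m_1,\dots,m_J$. If $\mathbb K=\mathbb R$, list only those with $\operatorname{Im}\lambda_j\ge0$. Put $m=\max_j m_j$. Let $\mathbb K_j=\mathbb R$ if $\mathbb K=\mathbb R$ and $\lambda_j$ is real, and let $\mathbb K_j=\mathbb C$ otherwise.

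For $p$ near $\bar p$, let $p_j$ be the monic factor of $p$ whose roots are near $\lambda_j$. It has coefficients in $\mathbb K_j$. Multiplication of coprime monic factors is a local diffeomorphism, so $p\mapsto(p_1,\dots,p_J)$ is a smooth submersion. Let $\mu_j$ be the mean of the roots of $p_j$, and write

$$q_j(z):=p_j(z+\mu_j)=z^{m_j}+w_{j2}z^{m_j-2}+\dots+w_{jm_j}.$$

Put $\sigma=\operatorname{Re}\mu_1$ and $w_{j1}=\operatorname{Re}\mu_j-\sigma$, so that $w_{11}=0$. The numbers $w_{j1}\in\mathbb R$ $(j\ge2)$ and $w_{jl}\in\mathbb K_j$ $(l\ge2)$ form a vector $w$ in a Euclidean space $E$. The map $(\sigma,w)$ is a submersion, $w(\bar p)=0$, and

$$\alpha(p)=\sigma+H(w),\qquad H(w)=\max_j\big(w_{j1}+\alpha(q_j)\big).\tag{3.2}$$

Let $\Lambda$ be the linear map of $E$ that multiplies $w_{jl}$ by $l$. Define the polyhedron

$$S=\Big\{y\in E:\ y_{j1}\ge0\ (j\ge2),\quad \sum_{j\ge2}y_{j1}\le1,\quad \operatorname{Re}y_{j2}\le0\Big\}.$$

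Its recession cone is $S^\infty=\{y: y_{j1}=0,\ \operatorname{Re}y_{j2}\le0\}$. Conditions on $y_{j2}$ are present only when $m_j\ge2$.

**Lemma 3.1.** (a) *$H(e^{t\Lambda}w)=e^tH(w)$, and $H$ is Hölder with exponent $1/m$ near $0$.*

(b) *$S\subseteq\hat\partial H(0)$.*

(c) *The abscissa of a monic polynomial does not increase under the heat flow $\dot q=q''$.*

*Proof.* (a) The map $e^{t\Lambda}$ multiplies $w_{j1}$ and the roots of $q_j$ by $e^t$. Each $q_j$ has degree at most $m$.

(b) Fix $j$ with $m_j\ge2$. Let $z_i$ be the roots of $q_j$, and put $b_j=\alpha(q_j)$ and $\varrho=\max_i|z_i|$. Then $\varrho\to0$ as $w\to0$. Since $\sum z_i=0$, we have $b_j\ge0$, $|\operatorname{Re}z_i|\le mb_j$ and $w_{j2}=-\frac12\sum z_i^2$. Hence

$$\Big|w_{j2}-\tfrac12\sum(\operatorname{Im}z_i)^2\Big|\le C\varrho b_j .$$

It follows that $\varrho^2\le C(\|w\|+b_j)$. So $|w_{jl}|\le C\varrho^3\le C\varrho(\|w\|+b_j)$ for $l\ge3$. For $y\in S$, these estimates and $\operatorname{Re}y_{j2}\le0$ give

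$$\sum_{l\ge2}\operatorname{Re}(\bar y_{jl}w_{jl})\le o(1)(\|w\|+b_j).$$

Put $D=H(w)-\sum_{j\ge2}y_{j1}w_{j1}$. Then $D\ge0$ and $b_j\le D+C\|w\|$. Therefore

$$H(w)-\langle y,w\rangle\ge D-o(1)(\|w\|+D)\ge-o(\|w\|).$$

(c) If $\operatorname{Re}z>\alpha(q)$, then $q'(z)/q(z)=\sum(z-z_i)^{-1}$ has positive real part. So $\alpha(q+i\tau q')\le\alpha(q)$ for real $\tau$. Applying this with $\tau$ and then $-\tau$ gives $\alpha(q+\tau^2q'')\le\alpha(q)$. Iterate $k$ times with $\tau^2=t/k$, and let $k\to\infty$. □

Now fix $\bar x$ and take $\bar p=P(\bar x)$. We keep the letter $w$ for $w\circ P$ and put $s=\sigma\circ P+g$. Then $f=s+H\circ w$ near $\bar x$. The usual chain rule qualification reads

$$y\in S^\infty,\quad Dw(\bar x)^*y=0\quad\Longrightarrow\quad y=0.\tag{Q}$$

It holds whenever $Dw(\bar x)$ is onto. For a matrix family it fails at a derogatory active eigenvalue $\lambda_j$, because the adjugate of $\lambda_jI-A(\bar x)$ vanishes and so $Dw_{jm_j}(\bar x)=0$.

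**Theorem 3.2.** *Let $f$ be given by* (3.1), *and let* (Q) *hold at $\bar x$. Then, for every mollifier $\psi$,*

$$\partial_\psi f(\bar x)=\partial f(\bar x)=\hat\partial f(\bar x)=\nabla s(\bar x)+Dw(\bar x)^*S .$$

The first equality is the new assertion. The proof also recovers the other two, which follow from [11].

*Proof.* Denote the last set by $\Sigma$. By Lemma 3.1(b) and Proposition 2.2,

$$\Sigma\subseteq\hat\partial f(\bar x)\subseteq\partial_\psi f(\bar x)\cap\partial f(\bar x).$$

Let $v\in\partial_\psi f(\bar x)\cup\partial f(\bar x)$. For $d\in\mathbb R^n$ write $d'=Dw(\bar x)d$, with $d'_{11}=0$. The support function of $S$ at $d'$ equals $\max_jd'_{j1}$ if

$$d'_{j2}\in[0,\infty),\qquad d'_{jl}=0\quad(l\ge3)\tag{3.3}$$

for all $j$, and it is $+\infty$ otherwise. Since $\Sigma$ is a polyhedron, it suffices to prove under (3.3) that

$$\langle v-\nabla s(\bar x),d\rangle\le\max_jd'_{j1}.\tag{3.4}$$

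We extend $d$ to a vector field that moves each $q_j$ by the heat flow. For $m_j\ge2$, let $B_{jl}(w)$ be the coefficient of $z^{m_j-l}$ in $q_j''/(m_j(m_j-1))$. Then $B_{j2}=1$, and $B_{jl}(0)=0$ for $l\ge3$. Define a linear map on $E$ by

$$L(w)e=\Big(\operatorname{Im}e_{j2}\ \ (\mathbb K_j=\mathbb C);\quad e_{jl}-(\operatorname{Re}e_{j2})B_{jl}(w)\ \ (l\ge3)\Big).$$

The map $L(0)$ is the coordinate projection onto the lineality space of $S^\infty$. By (Q), $L(0)Dw(\bar x)$ is onto. By (Q) and Motzkin's theorem of the alternative, some $d^\circ$ satisfies (3.3) with all the numbers $(d^\circ)'_{j2}$ positive. Replacing $d$ by $d+\varepsilon d^\circ$ and later letting $\varepsilon\downarrow0$, we may assume that all $d'_{j2}$ are positive.

Let $V(x)$ be the orthogonal projection of $d$ onto the kernel of $L(w(x))Dw(x)$. This map has constant rank near $\bar x$, so $V$ is smooth, and $V(\bar x)=d$. Along the trajectories of $V$,

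$$\dot q_j=\frac{\operatorname{Re}Vw_{j2}}{m_j(m_j-1)}\,q_j'',$$

and the scalar factor is positive near $\bar x$. By Lemma 3.1(c), $\alpha(q_j)$ does not increase. Hence $Vs+\max_jVw_{j1}$ bounds $f$ along $V$, and Corollary 2.4 gives (3.4). □

**Definition 3.3.** *The point $\bar x$ is nondegenerate if $Dw(\bar x)$ is onto and the following holds: whenever $\nabla s(\bar x)+Dw(\bar x)^*y=0$, the vector $y$ is not on the boundary of $S$, and the Hessian of $s|_M$ at $\bar x$ is nonsingular.*

A second flow, which contracts each cluster of roots, gives an error bound.

**Proposition 3.4.** *Suppose that $\bar x$ is nondegenerate, $0\in\partial_\psi f(\bar x)$, and the Hessian of $s|_M$ at $\bar x$ is positive semidefinite. Then, for $x$ near $\bar x$ and small $\nu$,*

$$c\|x-\bar x\|^2\le f(x)-f(\bar x)\le C\big(\|\nabla f_\nu(x)\|^2+\nu^{1/m}\big).\tag{3.5}$$

*Proof.* Use local coordinates $(u,w)$ centered at $\bar x$, and assume $f(\bar x)=0$. By Theorem 3.2 and nondegeneracy, $s_u(0)=0$, the vector $y=-s_w(0)$ is interior to $S$, and $Q=s_{uu}(0)$ is positive definite. The vector $\Lambda y$ is also interior to $S$.

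Let $y'$ be either $y$ or $\Lambda y$. Apply Lemma 3.1(b) to the vertices of a small cube around $y'$. This gives $H(w)-\langle y',w\rangle\ge c\|w\|$ near $0$, and therefore

$$H(w)-\langle y',w\rangle\ge c(\|w\|+|H(w)|).$$

Put $\Theta=\|u\|^2+\|w\|+|H(w)|$. Since

$$f=\tfrac12\langle Qu,u\rangle+H(w)-\langle y,w\rangle+o(\Theta),$$

we have $c\Theta\le f\le C\Theta$. This proves the first inequality.

Let $V=-(u,\Lambda w)$. By Lemma 3.1(a), the derivative of $f$ along its trajectories is the continuous function

$$r=-\langle s_u,u\rangle-\langle s_w,\Lambda w\rangle-H(w)=-\langle Qu,u\rangle-\big(H(w)-\langle\Lambda y,w\rangle\big)+o(\Theta).$$

Thus $r\le-cf$ and $\|V\|^2\le Cf$ near $\bar x$. Also $\omega(x,\nu)\le C\nu^{1/m}$ there. Lemma 2.3(a) gives

$$cf(x)\le-Vf_\nu(x)+C\nu^{1/m}\le C\sqrt{f(x)}\,\|\nabla f_\nu(x)\|+C\nu^{1/m},$$

and the second inequality follows. □

## 4. Minimization Algorithm

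**4.1. The algorithm for Hölder functions.** For $\xi\in[-\frac12,\frac12]^n$, let $\xi^{i,\pm}$ be $\xi$ with its $i$th entry replaced by $\pm\frac12$. Define $\Delta_\nu(x,\xi)\in\mathbb R^n$ by

$$\Delta_\nu(x,\xi)_i=\frac{f(x+\nu\xi^{i,+})-f(x+\nu\xi^{i,-})}{\nu}.$$

For uniformly distributed $\xi$, its mean is the gradient of the Steklov function [18].

From now on $\psi$ is the density of a sum of four independent uniform points of the cube, so $f_\nu$ is the Steklov average taken four times. This density is a product of cubic B-splines, and its second derivatives are Lipschitz. Put

$$\rho_k=k^{-0.55},\qquad \nu_k=k^{-0.02}.$$

**Algorithm 1: One-Sample Mollifier Algorithm.**

**Step 0:** (Initialization) Choose a point $x^\circ$, a level $\ell>f(x^\circ)$ and an integer $k_0\ge1$. Set $k=k_0$ and $x_k=x^\circ$.

**Step 1:** (Sampling) Independently draw $\xi_1,\dots,\xi_4$ uniformly from $[-\frac12,\frac12]^n$ and $\zeta_k$ uniformly from $\{-1,1\}^n$. Set

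$$G_k=\Delta_{\nu_k}\big(x_k+\nu_k(\xi_1+\xi_2+\xi_3),\ \xi_4\big).$$

**Step 2:** (Trial point) Set $x_k^+=x_k-\rho_k(G_k+\zeta_k)$.

**Step 3:** (Update) If $f(x_k^+)\le\ell$, set $x_{k+1}=x_k^+$. Otherwise reset, by setting $x_{k+1}=x^\circ$. Increase $k$ by one and go to Step 1.

Each iteration uses $2n+1$ function values. Write $F_k=f_{\nu_k}$ and $v_k=\nabla F_k(x_k)$, and let $\mathbb E_k$ denote expectation given the past. Then $\mathbb E_kG_k=v_k$.

**Theorem 4.1.** *Let $f$ be Hölder continuous on bounded sets, and let $\{f\le\ell\}$ be bounded. With probability one, the following hold.*

(a) *There are finitely many resets. The accumulation points of $\{x_k\}$ form a connected set, and each of them satisfies $0\in\partial_\psi f(\bar x)$.*

(b) *For every $\kappa>0$, the indices $k$ with*

$$\|v_k\|\le k^{-0.225}\quad\text{and}\quad\lambda_{\min}(\nabla^2F_k(x_k))>-\kappa$$

*have density one.*

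*Proof.* The iterates lie in $\{f\le\ell\}$. The martingale differences $e_k=G_k+\zeta_k-v_k$ satisfy $\|e_k\|\le C/\nu_k$, and $\|x_k^+-x_k\|\le C\rho_k/\nu_k\to0$. So all points involved lie in a fixed ball. The functions $F_k$ are $C^4$, and on that ball

$$\begin{aligned}\|\nabla^jF_k(x)\|&\le C\nu_k^{-j}&&(1\le j\le4),\\ \|\nabla^j(F_{k+1}-F_k)(x)\|&\le Ck^{-1}\nu_k^{-j}\,\omega(x,\nu_k)&&(0\le j\le2).\end{aligned}\tag{4.1}$$

The first bound holds because each derivative turns one Steklov average into an averaged difference quotient. The second holds because $\nabla^j(\psi_{\nu_{k+1}}-\psi_{\nu_k})$ has integral zero and $L^1$ norm at most $Ck^{-1}\nu_k^{-j}$.

(a) Since $\rho_k^2\nu_k^{-4}=\nu_k/k$, Taylor's formula gives

$$F_{k+1}(x_k^+)\le F_k(x_k)-\rho_k\|v_k\|^2-\rho_k\langle v_k,e_k\rangle+\frac Ck\big(\nu_k+\omega(x_k^+,\nu_k)\big).\tag{4.2}$$

By Hölder continuity, the last term has a deterministic summable bound. For large $k$, a reset lowers $F_{k+1}$ by at least $(\ell-f(x^\circ))/2$. Taking expectations and summing, we find that the expected number of resets is finite and that

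$$\mathbb E\sum\rho_k\|v_k\|^2<\infty.\tag{4.3}$$

In particular $x_{k+1}-x_k\to0$ almost surely, so the set of accumulation points is connected. The two martingale series

$$\sum\rho_ke_k,\qquad\sum\nu_k^{-1}\rho_k\langle v_k,e_k\rangle\tag{4.4}$$

are bounded in $L^2$, the second by (4.3) and $\rho_k\nu_k^{-4}\le1$. They therefore converge almost surely.

Suppose that an accumulation point $\bar x$ has $0\notin\partial_\psi f(\bar x)$. Then there is a ball $U$ centered at $\bar x$ such that $\|v_k\|\ge c$ for all large $k$ with $x_k\in U$. By (4.3), $\sum_{x_k\in U}\rho_k\|v_k\|<\infty$. Since $\sum\rho_ke_k$ converges, the sequence never leaves $U$ after a sufficiently late visit to the concentric ball of half the radius. As $\sum\rho_k=\infty$, this contradicts (4.3).

(b) Put $\tau_k=k^{-0.225}$, so that $\rho_k\tau_k^2=1/k$. By (4.3), the indices with $\|v_k\|>\tau_k$ have a finite sum of reciprocals, and hence density zero. It suffices to treat each rational $\kappa>0$ separately. Let $I_k$ be the indicator of the event

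$$\|v_k\|\le\tau_k,\qquad\lambda_{\min}(\nabla^2F_k(x_k))\le-\kappa.$$

We show that $\sum_{k\le K}I_k=o(K)$. The idea is that on this event the noise increases the part of the gradient lying in directions of negative curvature, while the drift cannot reduce that part appreciably.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-\kappa]$ and to $0$ on $[0,\infty)$. Write $\chi'(a)=\int\eta(t)e^{ita}dt$ with $\eta$ rapidly decreasing. For symmetric matrices $B$,

$$\chi(B)=\int\eta(t)\frac{e^{itB}-I}{it}\,dt,$$

so $B\mapsto\chi(B)$ has bounded first and second derivatives. Put

$$\Pi_k=\chi(\nabla^2F_k),\qquad Y_k=\Pi_k\nabla F_k .$$

By (4.1),

$$\|D\Pi_k\|\le C\nu_k^{-3},\quad\|DY_k\|\le C\nu_k^{-4},\quad\|D^2Y_k\|\le C\nu_k^{-7},\quad\|Y_{k+1}-Y_k\|\le Ck^{-1}\nu_k^{-3}.$$

Abbreviate $Y=Y_k(x_k)$ and $B=\nabla^2F_k(x_k)$, and let $Z_k=DY_k(x_k)(x_k^+-x_k)$. Since $\rho_k\nu_k^{-5}=k^{-0.45}$ and $\rho_k^2\nu_k^{-9}=k^{-0.92}$,

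$$\|Z_k\|\le Ck^{-0.45},\qquad\|Y_{k+1}(x_k^+)-Y-Z_k\|\le Ck^{-0.92}.$$

The function $\varphi_k(y)=(\tau_k^2+\|y\|^2)^{1/2}$ is convex and $1$-Lipschitz, and $|\varphi_{k+1}-\varphi_k|\le C/k$. Its Hessian is at least $(c/\tau_k)I$ on the ball $\|y\|\le C\tau_k$. This ball contains $Y$ and $Y+Z_k$ when $I_k=1$. Hence

$$\varphi_{k+1}(Y_{k+1}(x_k^+))-\varphi_k(Y)\ge T_k-Ck^{-0.92},\tag{4.5}$$

where

$$T_k=\frac{\langle Y,Z_k\rangle}{\varphi_k(Y)}+\frac{cI_k\|Z_k\|^2}{\tau_k},\qquad|T_k|\le Ck^{-0.45}.$$

We next bound $\mathbb E_kT_k$ from below. At $x_k$ we have $DY_k\,d=\Pi_kBd+(D\Pi_k\,d)v_k$, and $\Pi_k$ commutes with $B$. Therefore

$$\mathbb E_kZ_k=-\rho_kBY+O(\nu_k^{-3}\rho_k\|v_k\|^2).$$

Moreover $\langle Y,BY\rangle\le0$, because $\chi$ vanishes on $[0,\infty)$.

If $I_k=1$ and $k$ is large, then $\|DY_k(x_k)\|\ge\kappa-C\nu_k^{-3}\tau_k\ge\kappa/2$. The vector $\zeta_k$ is independent of $G_k$, has mean zero and has identity covariance. So in this case $\mathbb E_k\|Z_k\|^2\ge\rho_k^2\kappa^2/4$. Since $\rho_k^2/\tau_k=k^{-0.875}$, we obtain for large $k$

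$$\mathbb E_kT_k\ge cI_kk^{-0.875}-Ck^{0.06}\rho_k\|v_k\|^2 .\tag{4.6}$$

The series $\sum k^{-0.08}(T_k-\mathbb E_kT_k)$ is a martingale bounded in $L^2$. By Kronecker's lemma, $\sum_{k\le K}(T_k-\mathbb E_kT_k)=o(K^{0.08})$ almost surely.

Now sum (4.5) from an index beyond the last reset up to $K$. The left side telescopes, and by (4.1) it is at most $CK^{0.02}$. Using (4.6) and (4.3), we get

$$\sum_{k\le K}I_kk^{-0.875}=O(K^{0.08}).$$

Thus $\sum_{k\le K}I_k=O(K^{0.955})=o(K)$. □

By Theorem 4.1 and Proposition 2.6, the iterates almost surely do not converge to any point at which $f$ splits and the Hessian of $s|_M$ has a negative eigenvalue. This requires neither Lipschitz continuity nor regularity of $H$.

**4.2. Convergence for the abscissa.**

**Theorem 4.2.** *Let $f$ be given by* (3.1), *and let $\{f\le\ell\}$ be bounded. With probability one, the following hold.*

(a) *Every accumulation point $\bar x$ at which* (Q) *holds satisfies $0\in\hat\partial f(\bar x)$.*

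(b) *If $\{x_k\}$ converges to a nondegenerate point $\bar x$, then $\bar x$ is a strict local minimizer, and*

$$f(x_k)-f(\bar x)=O\big(k^{-1/(50m)}\big),\qquad\|x_k-\bar x\|=O\big(k^{-1/(100m)}\big),\tag{4.7}$$

*where $m$ is the largest multiplicity of an active root of $P(\bar x)$.*

*Proof.* Part (a) follows from Theorems 4.1(a) and 3.2.

For (b), Theorem 4.1(b) provides a subsequence satisfying all hypotheses of Proposition 2.6. So Proposition 3.4 applies, and $\bar x$ is a strict local minimizer.

For each large $k$, Theorem 4.1(b) gives $j\in[k/2,k]$ with $\|v_j\|^2\le j^{-0.45}\le\nu_j$. By (3.5), $F_j(x_j)\le f(\bar x)+C\nu_j^{1/m}$. Sum (4.2) from $j$ to $k-1$. The martingale terms contribute $o(\nu_j)$, by (4.4) and Abel summation. The last terms contribute $O(\nu_j^{1/m})$, since $\omega(x,\nu)\le C\nu^{1/m}$ near $\bar x$. Hence $f(x_k)-f(\bar x)=O(\nu_k^{1/m})$. The bound on the distance follows from (3.5). □

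**4.3. Generic families.** We consider three models. "Almost every" refers to Lebesgue measure on the parameter $\theta$.

- **(G1)** $P(x)=P_0(x)+p$ and $g(x)=g_0(x)+\langle b,x\rangle$, where $P_0$ and $g_0$ are arbitrary smooth maps, $\deg p<N$, and $\theta=(p,b)$.
- **(G2)** $P(x)=p_0+\sum x_ip_i$, where $p_0\in\mathcal P$, $\deg p_i<N$ for $i\ge1$, and $\theta=(p_0,\dots,p_n)$.
- **(G3)** $P(x)=\det(zI-A(x))$, where $A(x)=A_0+\sum x_iA_i$ with $A_i\in\mathbb K^{N\times N}$, and $\theta=(A_0,\dots,A_n)$.

In (G2) and (G3), $g$ is any fixed smooth function, possibly zero. In these two models the abscissa is at least the mean real part of the roots, which is affine in $x$. So $g=\varepsilon\|x\|^2$ with $\varepsilon>0$, for example, makes all level sets bounded.

Let $\mathcal X$ be $\mathcal P$ or $\mathbb K^{N\times N}$. A *chart* is a submersion $(\sigma,w)$ on an open set $U\subseteq\mathcal X$ such that $\alpha=\sigma+H\circ w$ with $H$ continuous. Call a point of $\mathcal X$ *ordinary* if it is a polynomial, or a matrix whose active eigenvalues are nonderogatory.

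**Lemma 4.3.** *There are countably many charts whose sets $\{w=0\}$ cover $\mathcal X$. Each ordinary point lies in such a set for a chart that agrees near that point with the coordinates* (3.2).

*Proof.* Define the type of a matrix $X$ by the number of its distinct active eigenvalues together with the numbers

$$\sum_{\lambda\text{ active}}\dim\ker(X-\lambda I)^i,\qquad 1\le i\le N.$$

For a polynomial, use its companion matrix. There are finitely many types. By Lindelöf's theorem, it suffices to construct at each $\bar X$ a chart in which all nearby points of the same type have $w=0$, using (3.2) when $\bar X$ is ordinary.

At a nearby point of the same type, counting shows that each active cluster of $\bar X$ is again a single active eigenvalue. Upper semicontinuity of kernel dimensions then shows that its Jordan structure is unchanged. This settles the case of polynomials.

For matrices, the Riesz projectors of the clusters give smooth diagonal blocks $X_j\in\mathbb K_j^{m_j\times m_j}$. Block diagonal perturbations show that $X\mapsto(X_j)_j$ is a submersion. If $\bar X$ is ordinary, each $\bar X_j$ is similar to a companion matrix, so the characteristic polynomial is a submersion at $\bar X_j$. Then (3.2) is the required chart.

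Otherwise we use Arnold's slices [1]. Write $X_j=\mu_jI+N_j$ with $N_j$ traceless. Within the traceless matrices, choose a complement of the tangent space at $\bar N_j$ to its similarity class. By the inverse function theorem,

$$N_j=e^{B_j}(\bar N_j+Z_j)e^{-B_j}$$

defines local coordinates, with $Z_j$ in this complement and $B_j$ in a complement of the centralizer of $\bar N_j$. Similarity classes are embedded submanifolds, so locally $N_j$ is similar to $\bar N_j$ only if $Z_j=0$. Take $\sigma=\operatorname{Re}\mu_1$, and let $w$ consist of the numbers $\operatorname{Re}\mu_j-\sigma$ $(j\ge2)$ and the matrices $Z_j$. □

We can now prove the main result.

**Theorem 4.4.** *In each of the models* (G1)–(G3), *the following holds for almost every $\theta$. Let $x^\circ$ and $k_0$ be arbitrary, and let $\ell>f(x^\circ)$ be such that $\{f\le\ell\}$ is bounded. Then, with probability one, Algorithm 1 converges to a point $\bar x$, and:*

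(a) *In* (G1) *and* (G2), *$\bar x$ is a strict local minimizer of $f$, and* (4.7) *holds.*

(b) *In* (G3), *the same is true if the active eigenvalues of $A(\bar x)$ are nonderogatory.*

*Proof.* Let $X_\theta(x)\in\mathcal X$ be $P(x)$ in the first two models and $A(x)$ in the third. Fix a chart from Lemma 4.3. Where $X_\theta(x)\in U$, put $w_\theta=w\circ X_\theta$, $s_\theta=\sigma\circ X_\theta+g$, and

$$\Psi_\theta(x,y)=\big(w_\theta(x),\ \nabla s_\theta(x)+Dw_\theta(x)^*y\big).$$

The derivative of $\Psi$ with respect to $\theta$ is onto. Indeed, the constant term of $X_\theta$ changes the first component arbitrarily. With $X_\theta(x)$ held fixed, the second component can also be changed arbitrarily. In (G1) this is done by $b$. In (G3), its $i$th entry is

$$\partial_ig+\langle\nabla\sigma+Dw^*y,A_i\rangle,$$

and $\nabla\sigma+Dw^*y\ne0$ because $(\sigma,w)$ is a submersion. We vary $A_i$ and compensate in $A_0$. The argument for (G2) is identical.

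By Sard's theorem in its parametric form, for almost every $\theta$ zero is a regular value of both $w_\theta$ and $\Psi_\theta$. For charts of the form (3.2), the same holds when $y$ is restricted to any hyperplane containing a facet of $S$. Fix $\theta$ having these properties for all of the countably many charts.

Then $f$ splits at every zero of $w_\theta$. At a zero of $\Psi_\theta$, its Jacobian

$$\begin{pmatrix}Dw_\theta&0\\ \nabla^2(s_\theta+\langle y,w_\theta\rangle)&Dw_\theta^*\end{pmatrix}$$

is nonsingular. Hence every critical point of $s_\theta$ on $w_\theta^{-1}(0)$ has a nonsingular Hessian, and there are only countably many such points. The restrictions to hyperplanes have no zeros, since their domains have smaller dimension than their range. Consequently, every $x$ for which $X_\theta(x)$ is ordinary is nondegenerate.

By Proposition 2.6 and Lemma 4.3, the set $\{x:0\in\partial_\psi f(x)\}$ is countable. By Theorem 4.1(a), the accumulation points form a nonempty connected subset of it, and so there is exactly one. Theorem 4.2(b) completes the proof. □

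## 5. Examples

**5.1. A standard test problem.** The spectral abscissa problem used in [9, 21], whose minimizer $x=0$ was analyzed in [7], has $N=n+1$, $g=0$ and

$$P(x)=z^N+x_1z^{N-1}-x_1z^{N-2}-x_2z^{N-3}-\dots-x_n .$$

These are the real monic polynomials whose roots satisfy $e_2-e_1=0$, where $e_1,e_2$ are the elementary symmetric functions. Let $N\ge3$ and $f(x^\circ)<\ell<1/(N-1)$. We show that $x_k\to0$ almost surely, and that (4.7) holds with $m=N$.

If $f(x)\le\ell$, the numbers $\beta_i=\ell-\lambda_i$, formed from all the roots, have nonnegative real parts. So $e_1(\beta),e_2(\beta)\ge0$, and the constraint reads

$$(1-(N-1)\ell)\,e_1(\beta)+e_2(\beta)=N\ell-\tbinom N2\ell^2 .$$

This bounds $\sum\beta_i$ and $\sum\beta_i^2$, and hence all $\beta_i$. Thus the level set is bounded.

Suppose that $0\in\partial_\psi f(x)$. Either (Q) fails or Theorem 3.2 applies. In both cases a nonzero combination of the differentials of $\sigma$ and $w$ vanishes along the family. So the differential of $e_2-e_1$ vanishes on every variation of $P(x)$ that fixes $\sigma$ and $w$.

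The derivative of $e_2-e_1$ with respect to a root $\lambda$ is $e_1-1-\lambda$. Moving conjugate clusters vertically shows that all roots are real. Moving an inactive root shows that it equals $e_1-1$. It is simple, since replacing a factor $(z-\lambda)^2$ by $(z-\lambda)^2+t$ changes $e_2-e_1$ by $t$.

If there is an inactive root, the active root is therefore $1/(N-1)$. If there is none, the constraint makes the active root $0$ or $2/(N-1)$. So $x=0$ is the only possible accumulation point in the level set. There $Dw$ is invertible and the multiplier has $y_{12}=-1/N$. The point is nondegenerate, and Theorem 4.2 applies.

**5.2. Convex hulls must not be taken.** Let $f=\alpha$ on the real monic cubics. The approximation in [21] uses the closed convex hull of all $\nabla f_\nu(p)$ with $\nu$ small and $p$ near the current point, which we take to be $z^3$.

This set contains $\partial_\psi f((z-t)^3)$ for small $t$. By Theorem 3.2, it therefore contains a line parallel to $Dw_{13}$, which is the functional $q\mapsto q(t)$. Three values of $t$ give independent functionals, so the closed convex hull is the whole space. Yet $f$ has no stationary point. Other failures of convex hulls for non-Lipschitz functions appear in [8].

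**5.3. Regularity alone is not sufficient.** On $\mathbb R^2$, let

$$f(x)=-x_1+|x_2|^{1/2}\big(1+\|x\|^{1/4}\big).$$

On the axis $x_2=0$ we have $\hat\partial f=\{-1\}\times\mathbb R$. Off the axis, $|\partial_2f|\ge\frac12|x_2|^{-1/2}$ and $|\partial_1f+1|\le|x_2|^{-1/4}$. Hence $f$ is subdifferentially regular, and $\partial f(0)=\{-1\}\times\mathbb R$.

For the Steklov functions, $\partial_2f_\nu$ vanishes on the axis by symmetry, and

$$f_\nu(\nu t,0)=c\nu^{1/2}+\nu^{3/4}\big(h(t)-\nu^{1/4}t\big),$$

where $h$ is continuous and $h(t)\to\infty$ as $|t|\to\infty$. For small $\nu$ this function has a local minimizer in a fixed interval of values of $t$. Thus $0\in\partial_\psi f(0)\setminus\partial f(0)$. Theorem 3.2 therefore does not extend to all regular semialgebraic functions.

**5.4. Derogatory limits occur.** Let $g$ be smooth, zero on the unit ball, and equal to $\|x\|^2$ for large $x$. Consider the real family

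$$A(x)=\varepsilon x_3I+\begin{pmatrix}x_1&x_2+x_3\\x_2-x_3&-x_1\end{pmatrix}.$$

Its abscissa is $\phi(x)=\varepsilon x_3+\sqrt{(x_1^2+x_2^2-x_3^2)_+}$. The origin is not a local minimizer when $\varepsilon>0$.

Let $\phi_1=\phi*\psi$, with $\psi$ as in Section 4. On the plane $x_3=0$, it is bounded below by a positive constant independent of $\varepsilon$. It is coercive on the half-space $x_3\ge0$, and $\phi_1(0,0,5)=5\varepsilon$. So for small $\varepsilon$ there is an open half-ball $D$ with

$$\inf_D\phi_1<\min_{\partial D}\phi_1.\tag{5.1}$$

For every nearby affine family, $A(\bar x)$ is a scalar matrix at some $\bar x$ near $0$. Locally $f(\bar x+z)=f(\bar x)+\phi(z)$, where the perturbed $\phi$ is positively homogeneous, takes negative values, and satisfies (5.1).

Put $z_k=(x_k-\bar x)/\nu_k$ and $\gamma_k=\rho_k/\nu_{k+1}$, and take $\ell=f(\bar x)+1$. For large $k$, as long as $z_k\in D$,

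$$z_{k+1}=z_k-\gamma_k(\nabla\phi_1(z_k)+e_k)+O(1/k).$$

Taylor's formula and the inequality $-\gamma_kt^2+Ct/k\le C^2/(4\gamma_kk^2)$ give

$$\phi_1(z_{k+1})\le\phi_1(z_k)-\gamma_k\langle\nabla\phi_1(z_k),e_k\rangle+Ck^{-1.02}.$$

The martingale terms have summable squares, and the steps tend to zero. Take $k_0$ large and $z_{k_0}$ near a minimizer of $\phi_1$ in $D$. By (5.1) and Doob's inequality, $z_k$ stays in $D$ forever with probability at least $1/2$.

On this event $x_k\to\bar x$, which is not a local minimizer. This occurs for an open set of families, so the condition in Theorem 4.4(b) cannot be dropped.

## 6. Conclusions

Under the chain rule qualification, mollifier subgradients recover the Clarke generalized gradient of the abscissa at roots of any multiplicity. For generic families with a bounded level set, one Monte-Carlo sample and one random perturbation per iteration give almost sure convergence. The limit is a strict local minimizer, except possibly at matrices with a derogatory active eigenvalue, and this exception does occur.

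The exponents in (4.7) have not been optimized, the implied constants depend on the problem, and we make no claim about practical speed. We have not determined whether derogatory limits are always Clarke stationary. Our results concern Algorithm 1 and do not establish convergence of gradient sampling for the abscissa.
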